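# Recovering the innovation law of an integrated series from its self-intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample self-intersection functionals of an integrated series do not change when the observations are shuffled or shifted. We ask how much of the generating mechanism survives these operations. For a random walk with a continuous, centered, light-tailed innovation density, one unordered sample suffices to estimate the whole density consistently up to reflection, and the reflection cannot be determined. The estimator remains consistent under a near unit root. The limits of pairwise functionals miss part of the asymmetry of the density, which is recovered from triple intersections just above the sample minimum. We also give a mixed normal limit theory for pairwise functionals of zero energy under linear process errors. It leads to a unit root test that does not use the time order.

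## 1. Introduction

Kernel specification tests with a nonstationary regressor compare observations at which the regressor takes nearly the same value. Their limit theory rests on sums of the form

$$S_n=\sum_{s,t=1}^n g[(x_t-x_s)/h]. \tag{1.1}$$

Wang and Phillips (2012) showed, for a near integrated linear process and $\int g\ne0$, that $S_n/(n^{3/2}h)$ converges in distribution to $\phi^{-1}L_G\int g$. Here $\phi^2$ is the long-run variance and $L_G$ is the self-intersection local time of the limiting Gaussian process.

The sum (1.1) can be computed from the spacings of the sorted sample, without knowing when any value occurred. Its limit depends on the innovations only through $\phi$, and even $\phi$ is confounded with a random variable. This raises the question whether the innovation law has been lost along with the time order, or is only absent from the first-order limit.

Work on unordered observations of a dynamic model has used the invariant law of an ergodic chain [Kessler, Schick and Wefelmeyer (2001)] or many separate samples [Huang and Schneider (2013)]. Neither is available for a single integrated series. Closer to our problem, Schehr and Majumdar (2012) found that the high-rank gaps of a symmetric random walk have a universal scaling law, and Pitman and Tang (2020) described the limit of the lowest order statistics by two conditioned walks. These papers pass from the innovation law to the order statistics. We are not aware of a previous solution of the inverse problem.

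We make two contributions. The main one settles the inverse problem for continuous light-tailed densities. Two such densities either produce exactly the same law for the spacings, which happens when they agree up to reflection, or can be told apart with error probabilities tending to zero. Using third-order statistics to recover what second-order statistics miss is a familiar idea [e.g., Lii and Rosenblatt (1982)]. The difficulty here is that their signal is no larger than their noise in the body of the sample, so that it must be collected near the extremes. A functional equation then has to be solved to show that third order is enough.

The second contribution is a limit theory for (1.1) with $\int g=0$. The closest results are the central limit theorems for squared increments of local time of Chen, Li, Marcus and Rosen (2010) for Brownian motion and Marcus and Rosen (2009) for symmetric Lévy processes. The latter paper also reports a version for symmetric lattice walks. Like these authors we use moments, but we allow skewness, serial dependence and a near unit root.

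Section 2 introduces the model and the statistic, and Section 3 states the main results. Section 4 gives two examples. Section 5 treats (1.1), and Section 6 contains all proofs.

## 2. Model and assumptions

Let

$$x_t=\rho x_{t-1}+\eta_t,\qquad x_0=0,\qquad \rho=1+\kappa/n,\qquad 1\le t\le n, \tag{2.1}$$

with $\kappa$ constant. We observe only the unordered collection

$$\mathcal D_n=\{z_1,\dots,z_n\},\qquad z_t=x_t-\min_{1\le s\le n}x_s .$$

The functions of $\mathcal D_n$ are exactly the statistics that are invariant under permutations and shifts of the sample.

A *filter* is a continuous function $k$ with compact support such that $\int y^ik(y)\,dy=0$ for $i=0,1,2$. For $m\in\{2,3\}$ and filters $\mathbf k=(k_1,\dots,k_m)$, define

$$Y_n(a)=\sum_{t_1,\dots,t_m\ \mathrm{distinct}}\ \prod_{i=1}^m k_i(z_{t_i}-a),\qquad T_n(\mathbf k)=\frac1{\log A}\int_A^{A^2}Y_n(a)\,\frac{da}{a^2}. \tag{2.2}$$

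Thus $Y_n(a)$ is a signed count of the $m$-fold near intersections at height $a$ above the minimum.

**Assumption 1.** The $\eta_t$ are i.i.d. with density $p\in\mathcal P$, where $\mathcal P$ is the class of continuous densities with mean zero and $\sup_z|z|^Mp(z)<\infty$ for every $M$.

**Assumption 2.** Either $\kappa=0$, or $p$ is positive and absolutely continuous with $\int (p')^2/p<\infty$.

**Assumption 3.** $A=A_n\to\infty$ and $A^4/n\to0$.

Assumption 1 imposes no symmetry or parametric form. Assumption 2 is used only through the known fact that it makes the law of $(x_1,\dots,x_n)$ contiguous to the law with $\kappa=0$ [Jeganathan (1995), Jansson (2008)]. Assumption 3 allows $A=n^\alpha$ for any $0<\alpha<1/4$.

Write $\check p(z)=p(-z)$, $\varphi(\omega)=Ee^{i\omega\eta_1}$ and

$$\sigma^2=E\eta_1^2,\qquad \gamma=2/\sigma^2,\qquad \lambda=-E\eta_1^3/(3\sigma^4).$$

The symbol $\mathcal R(z)$ denotes any quantity that is $O((1+|z|)^{-M})$ for every $M$. Proposition 6.1 constructs the potential kernel of the walk. This is a continuous function $\Gamma$ satisfying

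$$\Gamma=p+p*\Gamma,\qquad \Gamma(z)=-|z|/\sigma^2+\lambda\operatorname{sgn}z+\mathcal R(z), \tag{2.3}$$

whose Fourier transform equals $\varphi/(1-\varphi)$ away from the origin. In particular, $\Gamma$ determines $p$. The kernel of $\check p$ is $\Gamma(-z)$.

## 3. Main results on identification

**Theorem 3.1.** *Let $p,\tilde p\in\mathcal P$.*

*(i) If $\kappa=0$, then $\mathcal D_n$ has the same law under $p$ and $\check p$ for every $n$.*

*(ii) If $\tilde p\notin\{p,\check p\}$, and $(p,\kappa)$ and $(\tilde p,\tilde\kappa)$ satisfy Assumption 2, then the total variation distance between the corresponding laws of $\mathcal D_n$ tends to one.*

The separation in (ii) is achieved by the statistics (2.2). Their limits are

$$\beta_p(\mathbf k)=2\gamma\sum_{\pi}\int\prod_{i=1}^m k_i(y_i)\prod_{i=1}^{m-1}\Gamma(y_{\pi(i+1)}-y_{\pi(i)})\,dy, \tag{3.1}$$

where $\pi$ runs over the permutations of $\{1,\dots,m\}$. Theorem 3.1 is a consequence of the next two results.

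**Theorem 3.2.** *Under Assumptions 1–3, for every pair or triple of filters,*

$$T_n(\mathbf k)=\beta_p(\mathbf k)+O_P\big((\log A)^{-1/2}\big).$$

**Theorem 3.3.** *Let $p,\tilde p\in\mathcal P$. Then $\beta_p(\mathbf k)=\beta_{\tilde p}(\mathbf k)$ for all pairs and triples of filters if and only if $\tilde p\in\{p,\check p\}$.*

To obtain an estimator, choose for each integer $R$ a countable uniformly dense set of filters supported in $[-R,R]$. Let $\mathbf k^{(1)},\mathbf k^{(2)},\dots$ list all pairs and triples of the chosen filters. Let $\mathcal P_0\subset\mathcal P$ be compact in the supremum norm, with $\sup_{q\in\mathcal P_0}q(z)=\mathcal R(z)$.

**Corollary 3.1.** *Let Assumptions 1–3 hold with $p\in\mathcal P_0$, and let $\hat p_n$ minimize*

$$\sum_i2^{-i}\min\{1,|T_n(\mathbf k^{(i)})-\beta_q(\mathbf k^{(i)})|\}$$

*over $q\in\mathcal P_0$. Then $\min\{\|\hat p_n-p\|_\infty,\|\hat p_n-\check p\|_\infty\}\to_P0$.*

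Each $T_n(\mathbf k)$ uses only the lowest $O_P(A^4)$ observations. The separation in Theorem 3.1(ii) is therefore already achieved by the lowest $n^\varepsilon$ order statistics, for any $\varepsilon>0$. The proof also shows that the limiting point processes of Pitman and Tang (2020), for two densities in $\mathcal P$, are mutually singular unless the densities agree up to reflection.

The following heuristic explains the weights in (2.2). Where the sample has $\ell$ points per unit length, a triple sum $Y_n(a)$ has mean of order $\ell$ and variance of order $\ell^3$. The squared signal-to-noise ratio per unit length is then of order $1/\ell$. In the body of the sample, both $\ell$ and the available length are of order $\sqrt n$, so the total stays bounded. At height $a$ above the minimum, $\ell$ is of order $a$, and $\int da/a$ diverges. This suggests that logarithmic rates are unavoidable in general, but we do not prove a matching lower bound.

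## 4. Examples

For $m=2$, the limit (3.1) depends on $p$ only through

$$\Lambda(\omega)=1+2\operatorname{Re}\frac{\varphi(\omega)}{1-\varphi(\omega)}. \tag{4.1}$$

If $p$ is known to be symmetric, then $\varphi=(\Lambda-1)/(\Lambda+1)$ and pairs suffice. In general they do not.

**Example 1.** Put

$$\varphi_\theta(\omega)=\frac1{1+\omega^2}+\frac{i\theta\omega^3e^{-\omega^2}}{1+i\theta\omega(1+\omega^2)e^{-\omega^2}}.$$

For small real $\theta$, the second term is analytic in the strip $|\operatorname{Im}\omega|\le2$ and has $L^1$ norm $O(|\theta|)$ on its horizontal lines. Its inverse transform is real, continuous and $O(|\theta|e^{-2|z|})$. The first term is the transform of $e^{-|z|}/2$. Hence $\varphi_\theta$ is the characteristic function of a density $p_\theta\in\mathcal P$, with variance $2$ and third moment $-6\theta$. Direct calculation gives

$$\frac{\varphi_\theta}{1-\varphi_\theta}=\frac1{\omega^2}+i\theta\,\frac{(1+\omega^2)^2e^{-\omega^2}}{\omega}.$$

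All these densities have the same $\Lambda$ as the Laplace density. The limit of (1.1) in Wang and Phillips (2012) is therefore free of $\theta$, as are the centering and the limit in Theorem 5.1 below. On the other hand, the odd part of $\Gamma$ is proportional to $\theta$, so (3.1) with $m=3$ is affine in $\theta^2$. By Theorem 3.3 the slope is nonzero for some filters. Theorem 3.2 then estimates $\theta^2$ at rate $(\log n)^{-1/2}$.

**Example 2.** Continuity cannot be dropped from Theorem 3.3. Let $\mathcal E$ be standard exponential, and let $\eta_1$ equal $a\mathcal E$ with probability $b/(a+b)$ and $-b\mathcal E$ otherwise. Then

$$\frac{\varphi}{1-\varphi}=\frac{1+i(b-a)\omega}{ab\,\omega^2},\qquad \Gamma(z)=\frac{-|z|+(b-a)\operatorname{sgn}z}{2ab}.$$

For nonzero $u,v,w$ with sum zero, the three pairwise products of their signs add up to $-1$. By (6.7) below, all the constants (3.1) depend on $(a,b)$ only through $ab$. We leave open whether any statistic of $\mathcal D_n$ estimates the absolute skewness consistently in this family.

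## 5. Convergence of zero energy functionals

This section does not use Assumptions 1–3. Let (2.1) hold with $\eta_t=\sum_{i\ge0}\phi_i\epsilon_{t-i}$, where $\sum i|\phi_i|<\infty$ and $\phi=\sum\phi_i>0$. The $\epsilon_t$ are i.i.d. with mean zero, unit variance and $|Ee^{i\omega\epsilon_0}|<1$ for $\omega\neq0$. Then $x_{[nt]}/(\phi\sqrt n)\Rightarrow G(t)=\int_0^te^{\kappa(t-s)}dW(s)$, with $W$ a Brownian motion [see Phillips and Solo (1992)]. By Plancherel's identity, the self-intersection local time of $G$ on $[0,1]$ is

$$L_G=\frac1{2\pi}\int\Big|\int_0^1e^{i\mu G(t)}dt\Big|^2d\mu. \tag{5.1}$$

In (1.1) take $g(x)=\int e^{i\omega x}w(\omega)\,d\omega$, where $w$ is real, even and twice continuously differentiable, with compact support not containing $0$. Then $g$ is integrable and has zero energy, that is, $\int g=0$. Put

$$\chi_j(\omega)=Ee^{i\omega(\eta_1+\dots+\eta_j)},\qquad \chi_{-j}=\bar\chi_j,\qquad \Lambda=\sum_{j\in\mathbf Z}\chi_j,\qquad \Lambda_h(\omega)=h^{-2}\Lambda(\omega/h).$$

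For i.i.d. $\eta_t$, this definition of $\Lambda$ agrees with (4.1).

**Theorem 5.1.** *Let $\nu=n/h^2$. Suppose either that $h=1$ and $\Lambda_*=\Lambda$, or that $h\to\infty$, $\nu\to\infty$ and $\Lambda_*(\omega)=4/(\phi^2\omega^2)$. Then $\int w\Lambda_h\to\int w\Lambda_*$ and*

$$\nu^{1/4}\Big(\frac{S_n}{nh^2}-\int w\Lambda_h\Big)\to_D\Big(\frac{4\pi L_G}{\phi}\int w^2\Lambda_*^2\Big)^{1/2}N,$$

*where $N$ is standard normal and independent of $L_G$.*

With $h=1$, smooth averages of $\Lambda$ are estimated from $\mathcal D_n$ at rate $n^{-1/4}$. For Gaussian errors, $\Lambda(\omega)=1+2\sum_{j\ge1}e^{-v_j\omega^2/2}$, where $v_j=\operatorname{var}(\eta_1+\dots+\eta_j)$. By uniqueness of Laplace transforms, $\Lambda$ determines the $v_j$ up to rearrangement. Among Gaussian models with nondecreasing $v_j$, the unordered sample thus identifies every autocovariance.

With $h\to\infty$ and $4\int w(\omega)\omega^{-2}d\omega=1$, we have $S_n/(nh^2)\to_P\phi^{-2}$. Writing $\bar x$ for the sample mean, it follows that

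$$\frac{S_n}{n^3h^2}\sum_{t=1}^n(x_t-\bar x)^2\to_D\int_0^1\Big(G(t)-\int_0^1G\Big)^2dt .$$

This is the limit of the squared, demeaned modified Sargan–Bhargava statistic of Stock (1999). That unit root test can therefore be carried out on shuffled data, with the same asymptotic critical values and local power.

## 6. Proofs of Theorems 3.1–3.3 and 5.1

Five propositions prepare the proofs. The letters $C$ and $c$ denote positive constants whose values may change.

**Proposition 6.1.** *For $p\in\mathcal P$ there is a function $\Gamma$ with the properties stated in Section 2. The map $p\mapsto\Gamma$ is continuous on $\mathcal P_0$ for locally uniform convergence.*

*Proof.* Let $\Gamma_0(z)=-|z|/\sigma^2+\lambda\operatorname{sgn}z$. Away from the origin its Fourier transform is $\gamma\omega^{-2}+2i\lambda\omega^{-1}$. By Taylor's expansion of $\varphi$,

$$\psi(\omega)=\{1-\varphi(\omega)\}^{-1}-\gamma\omega^{-2}-2i\lambda\omega^{-1}$$

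extends smoothly across $0$. Since $|\varphi|$ is bounded away from one outside any neighborhood of $0$, the function $\psi$ and all its derivatives are bounded. All derivatives of $\varphi$ lie in $L^2$, so $\varphi^2\psi$ and all its derivatives are integrable. Its inverse transform $r$ is therefore continuous, with $r(z)=\mathcal R(z)$.

Put $\Gamma=p+\Gamma_0*p*p+r$. This function is continuous and has the required transform. It satisfies the expansion in (2.3), because $p$ has mean zero and $\Gamma_0$ is affine on each half-line. The function $\Gamma-p-p*\Gamma$ is continuous and integrable, and its transform vanishes off the origin, so it is zero. The construction commutes with reflection.

Along a convergent sequence in $\mathcal P_0$, all moments converge, $\varphi$ converges uniformly and in $L^2$, and $\psi$ converges boundedly. This gives the last assertion. ∎

In the next three propositions $\kappa=0$ and Assumption 1 holds. For the walk started at $x\ge0$, define

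$$\tau=\inf\{t\ge1:x_t\le0\},\qquad V(x)=x-E_xx_\tau,\qquad U(x,y)=E_x\sum_{0\le t<\tau}p(y-x_t)\quad(y>0).$$

We use two classical facts about centered walks with finite variance: the ladder heights have finite mean, and $\sqrt nP_0(\tau>n)$ has a positive limit [Spitzer (1960)]. The first, with Wald's identity, gives $x<V(x)\le C(1+x)$. The Markov property gives $V(x)=E_x[V(x_1);\tau>1]$. Put

$$H(z)=\Gamma(z)+z/\sigma^2-\lambda=(\gamma z-2\lambda)\mathbf 1(z<0)+\mathcal R(z). \tag{6.1}$$

**Proposition 6.2.** *Uniformly in $x\ge0$,*

$$U(x,y)=\gamma V(x)+H(y-x)+\mathcal R(y). \tag{6.2}$$

*Moreover, $V(x)=x+v_0+\mathcal R(x)$ for a constant $v_0$.*

*Proof.* Fix $y$ and let $f(x)=\Gamma(y-x)+x/\sigma^2$. By (2.3), $f(x)-E_xf(x_1)=p(y-x)$. Also, $f$ is bounded on $[0,\infty)$ and grows at most linearly. Optional stopping gives

$$U(x,y)=f(x)-E_xf(x_\tau)=\Gamma(y-x)-E_x\Gamma(y-x_\tau)+V(x)/\sigma^2 .$$

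Since $y-x_\tau\ge y$, (2.3) yields

$$-E_x\Gamma(y-x_\tau)=\{y-x+V(x)\}/\sigma^2-\lambda+\mathcal R(y),$$

and (6.2) follows.

Next let $e(y)=E\max(-y-\eta_1,0)$, which is $\mathcal R(y)$ for $y\geq0$. Conditioning on the last position before $\tau$ gives

$$V(x)-x=e(x)+\int_0^\infty U(x,y)e(y)\,dy .$$

Let a check mark denote quantities computed from $\check p$. For $x>0$, time reversal and (6.2) give

$$U(x,y)=\check U(y,x)=\gamma\check V(y)+\check H(x-y)+\mathcal R(x).$$

By (6.1), $\int_0^\infty\check H(x-y)e(y)\,dy=\mathcal R(x)$. The claim follows with $v_0=\gamma\int_0^\infty\check Ve$. ∎

The walk conditioned to stay positive is the Markov chain whose first $l$ steps have density $\mathbf 1(\tau>l)V(x_l)/V(0)$ with respect to $P_0$ [Bertoin and Doney (1994)]. Let $\Pi$ be the set of positions, at times $t\ge1$, of two independent such chains, one built from $p$ and the other from $\check p$. This is the limit process of Pitman and Tang (2020), without its point at zero. We need the following comparison over a growing window.

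**Proposition 6.3.** *Let $1\le B_n=o(\sqrt n)$, and let $F_n$ be events determined by the points of a configuration in $(0,B_n]$. If $P(\Pi\in F_n)\to0$, then $P(\mathcal D_n\in F_n)\to0$.*

*Proof.* Condition on the time $t^*$ of the minimum. The paths $(z_{t^*+t})$ and $(z_{t^*-t})$ are then independent walks with step densities $p$ and $\check p$, conditioned to be positive for $n-t^*$ and $t^*-1$ steps. By Donsker's theorem, both end above $\varepsilon\sqrt n$ except on an event of limiting probability $\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

A path of $l$ steps ending at $z>\varepsilon\sqrt n$ has density

$$V(0)/\{V(z)P_0(\tau>l)\}\le C/\varepsilon$$

with respect to the corresponding chain. By optional stopping, the chain started at $z$ ever enters $(0,B_n]$ with probability at most $\sup_{y\le B_n}V(y)/V(z)$. Hence

$$P(\mathcal D_n\in F_n)\le\delta(\varepsilon)+o(1)+C\varepsilon^{-2}\big\{P(\Pi\in F_n)+B_n/(\varepsilon\sqrt n)\big\}.$$

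Let $n\to\infty$ and then $\varepsilon\to0$. ∎

Define $Y(a)$ as in (2.2), with $\Pi$ in place of $\mathcal D_n$, and write $\beta=\beta_p(\mathbf k)$.

**Proposition 6.4.** *For large $A$, uniformly in $A\le a\le b\le A^2$,*

$$EY(a)=\beta a+O(1), \tag{6.3}$$

$$EY(a)Y(b)=\beta^2(ab+a^2/2)+O(b)+b^m\mathcal R(b-a). \tag{6.4}$$

*Proof.* By the Markov property, the intensity with which one chain visits $z_1,\dots,z_l$ at increasing times is

$$V(0)^{-1}U(0,z_1)U(z_1,z_2)\cdots U(z_{l-1},z_l)V(z_l).$$

Let the filters be supported in $[-R,R]$. Only points in $[A-R,A^2+R]$ matter, and there every factor is $O(A^2)$. By Proposition 6.2 we may replace the intensity, with error $\mathcal R(A)$, by

$$\gamma\prod_{i=1}^{l-1}\{\gamma(z_i+v_0)+H(z_{i+1}-z_i)\}\,(z_l+v_0). \tag{6.5}$$

The expectation in (6.4) is a finite sum of integrals of $2m$ filters against at most two expressions (6.5). A summand specifies which points are shared by the two $m$-tuples, which chain each point belongs to, and the order of visits within each chain. Shared points occur only if $b-a\le2R$. Label each point $a$ or $b$ according to its tuple, giving shared points the label $a$. Write $z_i=a_i+y_i$, where $a_i$ is the label and $|y_i|\le R$. By (6.1), the factor in braces in (6.5) is

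$$
\begin{array}{ll}
[\gamma(a_i+y_i+v_0)]+H(y_{i+1}-y_i) & \text{for equal labels},\\[2pt]
[\gamma(a+y_i+v_0)]+\mathcal R(b-a) & \text{for labels }(a,b),\\[2pt]
[\gamma(a+y_{i+1}+v_0)-2\lambda]+\mathcal R(b-a) & \text{for labels }(b,a).
\end{array}
$$

Call the terms in square brackets, and the final factor $z_l+v_0$, *free*. Each free factor is $O(b)$ and is an affine function of a single variable $y_i$.

Expand the products, and in each resulting term cut the chains at the free factors. This divides the points into blocks, with exactly one free factor after each block. If a block consists of one unshared point, its variable occurs only in one filter and in at most two affine factors. The integral over that variable is zero, by the definition of a filter. Thus every block of a nonzero term carries at least two filters, and there are at most $m$ blocks. All terms with a shared point or a factor $\mathcal R(b-a)$ are consequently $b^m\mathcal R(b-a)$.

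In the remaining terms, each block has a single label. Since $m\le3$, there is exactly one block labeled $a$ and one labeled $b$. Replacing the two free factors by their leading parts costs $O(b)$, and the integral then factorizes. Summed over its internal orders, a block contributes

$$\sum_\pi\int\prod_i k_i(y_i)\prod_{i<m}H(y_{\pi(i+1)}-y_{\pi(i)})\,dy=\beta/(2\gamma).$$

To see this equality, note that $H-\Gamma$ is affine and that, for $m\le3$, each factor $H$ contains a variable occurring in no other factor $H$. Reversing $\pi$ shows that the value is the same for the chain built from $\check p$.

Each of the following three arrangements occurs twice. Blocks in different chains have coefficient $\gamma^2ab$. Blocks in the same chain have coefficient $\gamma^2ab$ if the $a$-block comes first, and $\gamma^2a^2$ if it comes second. Adding these proves (6.4).

For $EY(a)$ the same expansion leaves a single block, with coefficient $\gamma a+O(1)$ in each chain. This proves (6.3). ∎

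**Proposition 6.5.** *Under the conditions of Section 5, let $Z=\sum_{l=1}^r\omega_lx_{t_l}$, with $r$ fixed and the $\omega_l$ bounded. Put $\vartheta_j=\sum_{l:t_l\ge j}\omega_l$. Then*

$$|Ee^{iZ}|\le C\exp\Big(-c\sum_{j=1}^n\vartheta_j^2\Big).$$

*Proof.* The coefficients of the $\epsilon_t$ in $Z$ are bounded, and $|Ee^{i\omega\epsilon_0}|\le e^{-c\omega^2}$ on compact sets. Hence $|Ee^{iZ}|\le\exp(-cEZ^2)$.

Let $x^0_t$ solve (2.1) with $\epsilon_t$ in place of $\eta_t$. Summation by parts and $\sum i|\phi_i|<\infty$ give $\|x_t-\phi x_t^0\|_2\le C$, so $\|Z-\phi\sum_j\vartheta_j\Delta x^0_j\|_2\le C$. Now

$$\epsilon_t=\Delta x_t^0-(\kappa/n)\sum_{j<t}\Delta x_j^0,$$

and this linear map has norm at most $1+|\kappa|$. Therefore $\operatorname{var}(\sum\vartheta_j\Delta x_j^0)\ge(1+|\kappa|)^{-2}\sum\vartheta_j^2$, and $EZ^2\ge c\sum\vartheta_j^2-C$. ∎

### 6.1. Proof of Theorem 3.1 and Corollary 3.1

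If $\kappa=0$, the sequence $x_n,\dots,x_1$ has i.i.d. increments with density $\check p$ and gives the same $\mathcal D_n$. This proves (i).

For (ii), Theorem 3.3 supplies $\mathbf k$ with $\beta_p(\mathbf k)\ne\beta_{\tilde p}(\mathbf k)$. By Theorem 3.2, $T_n(\mathbf k)$ converges in probability to different constants under the two models.

For the corollary, put

$$d(q)=\sum_i2^{-i}\min\{1,|\beta_q(\mathbf k^{(i)})-\beta_p(\mathbf k^{(i)})|\}.$$

Theorem 3.2 and the triangle inequality give $d(\hat p_n)\to_P0$. The function $d$ is continuous on the compact set $\mathcal P_0$ by Proposition 6.1. By Theorem 3.3 and the density of the chosen filters, it vanishes only at $p$ or $\check p$. The conclusion follows. ∎

### 6.2. Proof of Theorem 3.2

Let $T=(\log A)^{-1}\int_A^{A^2}Y(a)a^{-2}da$. By (6.3), $ET=\beta+O(1/A)$. By (6.3) and (6.4),

$$\operatorname{var}T\le\frac C{\log^2A}\int_A^{A^2}\!\!\int_a^{A^2}\frac{a^2+b+b^3(1+b-a)^{-3}}{a^2b^2}\,db\,da\le\frac C{\log A}, \tag{6.6}$$

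where we used $b\le a(1+b-a)$ in the last term.

For any $M_n\to\infty$, the event $|T-\beta|>M_n(\log A)^{-1/2}$ therefore has probability tending to zero. It depends only on points in $(0,A^2+R]$, and $A^2=o(\sqrt n)$. Proposition 6.3 proves the theorem for $\kappa=0$, and contiguity extends it to the other case of Assumption 2. ∎

Along $A=e^{j^2}$, (6.6) gives $T\to\beta$ almost surely. With Theorem 3.3, this proves the mutual singularity asserted in Section 3. The count $O_P(A^4)$ stated there follows from Proposition 6.3, since $\Pi$ has intensity $O(1+z)$.

### 6.3. Proof of Theorem 3.3

Reversing $\pi$ in (3.1) gives $\beta_p=\beta_{\check p}$. Conversely, suppose that $\beta_p=\beta_{\tilde p}$. Write $\Gamma=K+J$ with $K$ even and $J$ odd, and use tildes for $\tilde p$. The function $J$ is bounded and continuous, with $J(0)=0$ and $J(\pm\infty)=\pm\lambda$.

*Pairs.* Third derivatives of smooth compactly supported functions are filters. The case $m=2$ therefore shows that $\sigma^{-2}K-\tilde\sigma^{-2}\tilde K$ has zero sixth distributional derivative, so it is a polynomial. By (2.3) it equals $(\tilde\sigma^{-4}-\sigma^{-4})|z|+o(1)$ as $|z|\to\infty$. Hence $\sigma=\tilde\sigma$ and $K=\tilde K$.

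*Triples.* Put $u=y_2-y_1$, $v=y_3-y_2$, $w=y_1-y_3$ and

$$Q_f(y)=f(u)f(v)+f(v)f(w)+f(w)f(u).$$

Pairing each permutation with its reversal gives

$$\sum_\pi\Gamma(y_{\pi(2)}-y_{\pi(1)})\,\Gamma(y_{\pi(3)}-y_{\pi(2)})=2Q_K+2Q_J. \tag{6.7}$$

So the bounded continuous function $\Delta=Q_J+\lambda^2-Q_{\tilde J}-\tilde\lambda^2$ integrates to zero against every product of three filters. It also tends to zero when one coordinate tends to infinity with the other two fixed.

For fixed filters $k_1,k_2$, the function $y_3\mapsto\iint\Delta\,k_1(y_1)k_2(y_2)\,dy_1dy_2$ is annihilated by all filters, so it is a polynomial. It vanishes at infinity and hence is zero. Repeating the argument for $y_2$ and then $y_1$ shows that $\Delta\equiv0$.

Taking $y_1=y_2=y_3$ gives $\lambda^2=\tilde\lambda^2$, so that $Q_J=Q_{\tilde J}$. Taking $y_1=y_2$ then gives $J^2=\tilde J^2$.

*The sign.* It remains to show that the sign relating $J$ and $\tilde J$ is constant. Put $F=J+\tilde J$ and $D=J-\tilde J$, so that $FD\equiv0$. Suppose that neither vanishes identically. Let $I$ and $I'$ be component intervals of the open sets $\{F\ne0\}$ and $\{D\ne0\}$. For $u\in I$ and $v\in I'$ we have $D(u)=F(v)=0$, and $Q_J=Q_{\tilde J}$ reduces to

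$$\frac{F(u+v)}{F(u)}+\frac{D(u+v)}{D(v)}=1 .$$

One of the numerators is zero, so each ratio takes only the values $0$ and $1$. By continuity both ratios are constant on $I\times I'$.

Interchanging $F$ and $D$ if necessary, we have $F(u+v)=F(u)$ throughout $I\times I'$. For nearby $u,u'\in I$, choose $v,v'\in I'$ with $u+v=u'+v'$. Then $F(u)=F(u')$, so $F$ is a nonzero constant on $I$. But $F(0)=0$, so $I$ has a finite endpoint, and $F$ vanishes there. This contradicts continuity.

Hence $\tilde J=J$ or $\tilde J=-J$. Equivalently, $\tilde\Gamma$ is the potential kernel of $p$ or of $\check p$, which proves the theorem. ∎

### 6.4. Proof of Theorem 5.1

Proposition 6.5 with $\kappa=0$ gives $|\chi_j(\omega/h)|\le Ce^{-c|j|/h^2}$ on the support of $w$. If $h\to\infty$, the central limit theorem and dominated convergence show that, boundedly on that support,

$$\Lambda_h(\omega)\to\int e^{-\phi^2\omega^2|u|/2}du=\Lambda_*(\omega).$$

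Put $\ell=\log\nu$ and write $S_n=S_{1n}+S_{2n}$, where $S_{1n}$ contains the pairs with $|t-s|\le h^2\ell^3$.

*Short lags.* The increment $x_{s+j}-x_s$ differs from $\eta_{s+1}+\dots+\eta_{s+j}$ by $O(j/\sqrt n)$ in $L^2$. As $g$ is Lipschitz, this replacement changes the sum at lag $j$ by $O(\sqrt nj/h)$ in $L^2$. The new sum is Lipschitz in $\epsilon_i$ with a constant $b_i$, where $\max b_i\le Cj/h$ and $\sum b_i\le Cnj/h$. By the Efron–Stein inequality, its standard deviation is also $O(\sqrt nj/h)$. Its mean is $(n-j)\int w(\omega)\chi_j(\omega/h)\,d\omega$. Summing over lags gives

$$\Big\|S_{1n}-nh^2\int w\Lambda_h\Big\|_2\le Ch^4\nu^{1/2}\ell^6=o(h^4\nu^{3/4}).$$

It remains to find the limiting moments of $h^{-4}\nu^{-3/4}S_{2n}$.

*Negligible terms.* We have

$$E(h^{-4}S_{2n})^r=2^rh^{-4r}\sum\int E\exp\Big\{i\sum_{e=1}^r\omega_e(x_{t_e}-x_{s_e})/h\Big\}\prod_ew(\omega_e)\,d\omega_e, \tag{6.8}$$

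where the sum is over $t_e-s_e>h^2\ell^3$, $1\le e\le r$. Sort the $2r$ times, and divide them into clusters by cutting every gap longer than $h^2\ell^2$. For large $n$, the times $s_e$ and $t_e$ lie in different clusters. The pairs $(s_e,t_e)$ are thus the edges of a loopless multigraph on the clusters. Suppose that it has $v$ vertices and $u$ components, so that $u\le v/2$.

For the $a$th cluster, let $\xi_a$ be the sum of the $\omega_e$ over edges ending there minus the sum over edges starting there. Let $d_a$ be the length of the preceding gap, for $a\ge2$. On that gap, in the notation of Proposition 6.5, $h\vartheta_j=\zeta_a:=\xi_a+\dots+\xi_v$.

If a cluster contains only one of the $2r$ times, then $|\xi_a|\ge c$, and $|h\vartheta_j|\ge c/2$ on an adjacent long gap. Such terms contribute $O(\nu^{2r}e^{-c\ell^2})=o(1)$ in total. We may therefore assume that $v\le r$.

Let $\mathcal B$ be the set of the $v-u$ clusters that are not the earliest in their component. The linear map $\omega\mapsto(\zeta_a)_{a\in\mathcal B}$ is onto. Indeed, $\xi$ ranges over the $(v-u)$-dimensional space of vectors summing to zero on each component. If $\xi\ne0$, its last nonzero coordinate $a$ belongs to $\mathcal B$ and has $\zeta_a\ne0$. By Proposition 6.5, the integral in (6.8) is therefore at most $C\prod_{a\in\mathcal B}(d_a/h^2)^{-1/2}$ in modulus.

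Now sum over the first time and the $2r-1$ gaps, attaching a factor $h^{-2}$ to each sum. A short gap gives $O(\ell^2)$, and a gap before a cluster in $\mathcal B$ gives $O(\nu^{1/2})$. Each of the other $u$ sums gives $O(\nu)$. The total is $O(\nu^{(v+u)/2}\ell^{4r})$, which is $o(\nu^{3r/4})$ unless $v=r$ and $u=r/2$. So the odd moments vanish in the limit. For $r=2q$, only the graphs made of $q$ disjoint double edges remain.

*Leading terms.* There are $(2q-1)!!$ ways of pairing the edges. Write the $l$th pair as $(s_l,t_l)$ and $(s_l+i_l,t_l+j_l)$, with frequencies $-\omega_l+\mu_l/\sqrt\nu$ and $\omega_l$. The phase in (6.8) becomes

$$\sum_l\Big\{\mu_l\frac{x_{t_l}-x_{s_l}}{\sqrt n}+\omega_l\frac{x_{t_l+j_l}-x_{t_l}}h-\omega_l\frac{x_{s_l+i_l}-x_{s_l}}h\Big\}.$$

After division by $\nu^{3q/2}$, each pair carries the weight $4n^{-2}h^{-4}\,d\mu_l\,d\omega_l$.

Fix distinct limits for the times $s_l/n,t_l/n$, and fix the limits of $i_l/h^2,j_l/h^2$. Each scaled short increment is, up to $o_P(1)$, a function of the innovations within $h\sqrt n$ of its time. Deleting these innovations changes every $x_t/\sqrt n$ by $o_P(1)$. Hence the expectation equals

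$$\prod_l\chi_{j_l}(\omega_l/h)\chi_{i_l}(-\omega_l/h)\;E\exp\Big[i\phi\sum_l\mu_l\{G(t_l/n)-G(s_l/n)\}\Big]+o(1).$$

For domination, put $f_\mu=\sum_l\mu_l\mathbf 1_{(s_l/n,\,t_l/n]}$. On long gaps $\vartheta_j=f_\mu(j/n)/\sqrt n$, and these gaps fill at least a third of each interval between consecutive points of $\{s_l,t_l\}$. On a short gap, $h\vartheta_j$ differs by at least $c$ from its value on the preceding long gap, or from zero in the first cluster. Proposition 6.5 therefore bounds the expectation by

$$C\exp\Big\{-c\int_0^1f_\mu^2-c\sum_l(|i_l|+|j_l|)/h^2\Big\}.$$

A triangular change of variables gives

$$\int\exp\Big(-c\int_0^1f_\mu^2\Big)d\mu\le C^q\prod_l\delta_l^{-1/2}, \tag{6.9}$$

where $\delta_l$ is the distance from $t_l/n$ to the preceding scaled endpoint. The right side is integrable over the scaled times. Rounding these times to multiples of $1/n$ changes the long gaps by bounded factors, so dominated convergence applies. Using (5.1) and the evenness of $w$ and $\Lambda_*$, we obtain

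$$E(h^{-4}\nu^{-3/4}S_{2n})^{2q}\to(2q-1)!!\Big(4\int w^2\Lambda_*^2\Big)^qE(\pi L_G/\phi)^q .$$

Finally, $\operatorname{var}(\int f\,dG)\ge(1+|\kappa|)^{-2}\int f^2$, as in Proposition 6.5. Integrating (6.9) over the at most $(2q)!$ orderings of the times by Dirichlet's formula gives $EL_G^q\le(Cq)^{q/2}$. The limiting moments thus satisfy Carleman's condition, and the theorem follows. ∎
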